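# An O(log n)-approximation for the node repair of infeasible flow networks with arbitrary bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** An infeasible flow network can be repaired by buying options, each of which relaxes the balance equations of some nodes by given amounts. Finding the cheapest repair includes source location and covering with hard capacities. The known logarithmic approximation ratios depend on the size of the numbers, and the greedy algorithm can lose a factor of order $n$, the number of nodes. We give a deterministic, strongly polynomial algorithm with ratio $O(\log n)$ for arbitrary bounds, supplies and options. The same ratio follows for the smallest number of constraints, balance equations and arc bounds alike, whose removal makes a network feasible. It also follows, in polynomial time, for non-metric facility location with hard capacities and arbitrary splittable demands. These ratios are optimal up to a constant factor unless P = NP.

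**Keywords:** network flows, infeasible networks, irreducible infeasible subsystems, submodular cover, capacitated facility location

## 1. Introduction

A flow network is infeasible exactly when one of its cuts violates the condition of Hoffman (1960). A violated cut does not tell us how to repair the network. McCormick (1997) computed flows that are least infeasible in several senses. The scaling out-of-kilter algorithm of Ghiyasvand (2014), called the MOK algorithm, returns a flow with a small maximum violation and moves the bounds to fit that flow. Such a repair may alter every arc, although one change would suffice.

The problem is harder when each change has a fixed price. A set of constraints whose removal restores feasibility is called an *IIS cover*, since it meets every irreducible infeasible subsystem. Joormann and Pfetsch (2018) proved that finding a smallest one is strongly NP-hard for networks. Paying to relax node balances also models source location and covering with hard capacities.

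The standard tool for these problems is the greedy algorithm for submodular cover of Wolsey (1982). For integer data of absolute value at most $U$, its ratio is $O(\log(nU))$. Bounds of this type were obtained for capacitated location problems by Bar-Ilan, Kortsarz and Peleg (2001), and for source location by Sakashita, Makino and Fujishige (2008). The ratio $O(\log n)$ is known for unit demands (see Chuzhoy and Naor, 2006). It is also known for covering integer programs (Kolliopoulos and Young, 2005), which correspond to networks without arcs. To our knowledge, no polylogarithmic ratio independent of $U$ was known for general networks when all capacities must be respected exactly.

In this paper, we remove the dependence on $U$. Our *cut partition algorithm*, or *CP algorithm*, finds an $O(\log n)$-approximate repair in strongly polynomial time, provided that the priced options act on node balances. It also approximates the smallest IIS cover within $O(\log n)$. With nonnegative flows and flow costs, the same ratio holds for the sum of the repair price and the flow cost, in polynomial time. Arbitrary prices on arc capacities are not covered. They give the fixed-charge flow problem, which has no polylogarithmic ratio unless NP has quasi-polynomial algorithms (Even, Kortsarz and Slany, 2005).

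The algorithm divides the violated cuts into polynomially many lattices and treats all of them at once, each on its own scale. We use the inequalities of Wolsey (1982), together with the knapsack-cover inequalities and the round-or-cut scheme of Carr, Fleischer, Leung and Phillips (2000). We also adapt the idea of Tardos (1985) and Orlin (1993) that a large flow allows an arc to be contracted. In our setting the flow depends on the unknown repair. The new step is to prove that every repair either spends on a certain node set or permits a large flow on a certain arc, and to build the partition from these alternatives.

Section 2 fixes the notation and collects the results we need. Section 3 describes and analyzes the CP algorithm. Section 4 gives its applications, and Section 5 compares it with earlier methods.

## 2. Preliminaries

### 2.1. Notation and definitions

Let $D=(N,A)$ be a directed graph with $n\ge2$ nodes and $m$ arcs, without loops or parallel arcs. The arcs have finite bounds $l\le u$, and node $v$ has a supply $d_v$ of either sign. All data are rational. For a vector $g$ and a set $S$, we write $g(S)$ for the sum of $g$ over $S$. The arcs leaving and entering $S\subseteq N$ form the sets $\delta^+(S)$ and $\delta^-(S)$. The *excess* of a flow $x$ at $v$ is
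$$\mathrm{ex}_x(v)=d_v+x(\delta^-(v))-x(\delta^+(v)).$$
The network is *feasible* if some $x$ satisfies
$$\mathrm{ex}_x(v)=0,\quad v\in N, \tag{1}$$
$$l_e\le x_e\le u_e,\quad e\in A. \tag{2}$$

A node set of a directed graph is *closed* if no arc leaves it. A *lattice* is a family of sets that contains the union and the intersection of any two of its members. A maximum over the empty family is $-\infty$.

### 2.2. The repair problem and the feasibility of a network

We are given a set $I$ of $k$ *options*. Option $i$ has a price $f_i\ge0$ and two vectors $p_i,q_i\in R_+^N$. For $X\subseteq I$, let $p_X=\sum_{i\in X}p_i$ and $q_X=\sum_{i\in X}q_i$. We call $X$ a *repair* if some $x$ satisfies (2) and
$$-q_X(v)\le \mathrm{ex}_x(v)\le p_X(v),\quad v\in N. \tag{3}$$
The *node repair problem* asks for a repair of minimum price $f(X)$. Supersets of repairs are repairs, and we assume that $I$ is one.

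The next theorem is Hoffman's circulation theorem, applied after joining every node to one new node.

**THEOREM 1** (Hoffman, 1960). *A set $X$ is a repair if and only if, for every $S\subseteq N$,*
$$d(S)+l(\delta^-(S))-u(\delta^+(S))\le p_X(S), \tag{4}$$
$$-d(S)+l(\delta^+(S))-u(\delta^-(S))\le q_X(S). \tag{5}$$

**THEOREM 2** (see Picard, 1976). *In a directed graph with node weights $b$, one maximum flow computation finds a closed set of maximum weight. It also finds a flow $\varphi\ge0$ on the arcs such that the positive parts of the numbers $b_v+\varphi(\delta^-(v))-\varphi(\delta^+(v))$ add up to this weight.*

The maximization can also be done with given nodes forced into or out of the set.

**LEMMA 1** (Goemans; see Radzik, 1998). *Let $g\in R^\nu$. A sequence of positive subset sums of $g$, each at least twice the preceding one, has $O(\nu\log\nu)$ terms.*

We now put the problem into a form without capacities. Let $\nu=4(n+m)$, so that $\log\nu=O(\log n)$.

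**LEMMA 2** *One can construct a directed graph $G=(V,E)$ with $|V|,|E|\le\nu$, a vector $b\in R^V$ and vectors $a_i\in R_+^V$ with the following property. Writing $b_X=b-\sum_{i\in X}a_i$, the set $X$ is a repair if and only if $b_X(S)\le0$ for every closed set $S$ of $G$.*

PROOF Give $v\in N$ the weight $d_v+l(\delta^-(v))-u(\delta^+(v))$. For each $e\in A$, create a node of weight $u_e-l_e\ge0$, with arcs to both ends of $e$. Among the closed sets that meet $N$ in a given set $S$, a heaviest one contains the nodes of all arcs inside $S$. Its weight is the left side of (4). Let $a_i$ equal $p_i$ on $N$ and zero on the new nodes.

Condition (5) is condition (4) for the reversed network with $-d$ and $q$, and it gives a second graph in the same way. Let $G$ be the disjoint union of the two graphs. $\square$

From now on, closed sets are those of $G$ unless another graph is named. Part (a) of the next lemma is the usual submodularity inequality.

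**LEMMA 3** *Let $\mathcal F$ be a nonempty lattice of subsets of $V$, let $h(X)=\max_{T\in\mathcal F}b_X(T)$, and let $R\subseteq I$.*

**(a)** *For every $X\subseteq I$, we have $h(R)-h(R\cup X)\le\sum_{i\in X}\,(h(R)-h(R+i))$.*

**(b)** *Let $\theta>0$, and let $S$ be the intersection of all $T\in\mathcal F$ with $b_R(T)\ge h(R)-\theta$. Then $S\in\mathcal F$, $b_R(S)\ge h(R)-\nu\theta$, and*
$$h(R)-h(R+i)\ge\min\{\theta,a_i(S)\}\quad\text{for all } i\notin R.$$

PROOF Define $L(T)=h(R)-b_R(T)$. This function is nonnegative on $\mathcal F$, and $L(T\cap T')+L(T\cup T')=L(T)+L(T')$. Hence
$$L(T\cap T')\le L(T)+L(T'),\quad T,T'\in\mathcal F. \tag{6}$$

(a) We may assume that $X$ is nonempty and disjoint from $R$. Let $T_i$ attain $h(R+i)$, and let $T=\bigcap_{i\in X}T_i$. By (6),
$$h(R)-h(R\cup X)\le L(T)+\sum_{i\in X}a_i(T)\le\sum_{i\in X}\big(L(T_i)+a_i(T_i)\big).$$
The last summand equals $h(R)-h(R+i)$.

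(b) At most $\nu$ of the sets $T$ are needed to form the intersection, so (6) gives $L(S)\le\nu\theta$. Every $T\in\mathcal F$ either has $L(T)>\theta$ or contains $S$. In both cases $L(T)+a_i(T)\ge\min\{\theta,a_i(S)\}$. $\square$

## 3. The CP algorithm

The algorithm keeps a vector $z\in R_+^I$, regarded as a fractional repair. It either rounds $z$ or finds an inequality that separates $z$ from all repairs. Until the end of Lemma 6, the vector $z$ is fixed and all prices are positive. Let
$$R_0=\{i\in I\mid z_i\ge1/4\}.$$

**DEFINITION 1** *A vector $\gamma\in[0,1]^I$ cuts off $z$ if $\gamma\cdot z<1$ and $\gamma(X)\ge1$ for every repair $X$.*

**DEFINITION 2** *A label of an arc $(s,t)\in E$ is a number $\lambda>0$, stored with a vector $\sigma\in[0,1]^I$, such that $\sigma\cdot z<5/8$ and the following holds. For every repair $X$ with $\sigma(X)<1$, and every closed set $T$ with $t\in T$ and $s\notin T$,*
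$$b_{X\cup R_0}(T)\le-\frac{\lambda}{5\nu^2}. \tag{7}$$

Thus a label says that the closed sets entered by the arc have slack, unless the repair uses options on which $z$ puts little weight.

Function-1 (Algorithm 1) uses the current labels to partition the closed sets. It keeps an arc set $K\subseteq E$ and a node set $Z\subseteq V$. Let $G_K$ be $G$ with the reverses of the arcs in $K$ added. Let $\mathcal L$ be the lattice of sets that are closed in $G_K$ and disjoint from $Z$.

> **Function-1**
>
> **Begin**
>
> Set $K=Z=\emptyset$ and $j=0$;
>
> Do while $\beta=\max_{S\in\mathcal L}b_{R_0}(S)$ is positive:
>
> - Increase $j$ by one, and set $\beta_j=\beta$ and $\theta_j=\beta/(5\nu^3)$;
> - (*Arc step*) If some $(s,t)\in E-K$ has a label $\lambda\ge\beta/2$, set $\mathcal F_j=\{S\in\mathcal L\mid t\in S,\ s\notin S\}$ and add $(s,t)$ to $K$;
> - (*Node step*) Else take a set attaining $\beta$, and inside it a strong component $C_j$ of $G_K$ with $b_{R_0}(C_j)\ge\beta/\nu$. Set $\mathcal F_j=\{S\in\mathcal L\mid C_j\subseteq S\}$ and add the nodes of $C_j$ to $Z$;
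>
> **End.**

**Algorithm 1.** Function-1.

The component $C_j$ exists because every member of $\mathcal L$ is a union of at most $\nu$ strong components. Let $h_j(X)=\max_{S\in\mathcal F_j}b_X(S)$. These values can be computed by Theorem 2.

**LEMMA 4** *Function-1 produces at most $2\nu$ lattices $\mathcal F_j$ of closed sets, and $h_j(R_0)\le\beta_j$. A set $R\supseteq R_0$ is a repair if and only if $h_j(R)\le0$ for all $j$.*

PROOF Every step enlarges $K$ or $Z$. Each $\mathcal F_j$ is a sublattice of the current $\mathcal L$, which gives the bound on $h_j(R_0)$. Step $j$ removes exactly the members of $\mathcal F_j$ from $\mathcal L$. For a node step, this holds because a member of $\mathcal L$ either contains $C_j$ or is disjoint from it.

At the start, $\mathcal L$ contains all closed sets. At the end, its members satisfy $b_R(S)\le b_{R_0}(S)\le0$. The last claim now follows from Lemma 2. $\square$

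**DEFINITION 3** *For $R\supseteq R_0$, let*
$$H_j(R)=\max\{0,\,h_j(R)+\theta_j\},\qquad \rho_{ji}=H_j(R)-H_j(R+i).$$
*The index $j$ is active if $h_j(R)>0$. An active index is slow if*
$$\sum_{i\in I} z_i\rho_{ji}<H_j(R)/16. \tag{8}$$

While $j$ is active, $H_j(R)/\theta_j$ lies between $1$ and $5\nu^3+1$. A greedy method therefore has only a polynomial range to cover, as long as no index is slow. The next lemma is the main step. It shows that a slow index gives progress of another kind.

**LEMMA 5** *Given $R\supseteq R_0$ and a slow index $j$, one can find in strongly polynomial time either*

**(a)** *a vector that cuts off $z$, or*

**(b)** *a label $\beta_j$ for an arc that has no label or has a label smaller than $\beta_j/2$.*

PROOF We omit the index $j$, and write $h$ and $H$ for the values at $R$. For $R'\supseteq R$, we have $H-H(R')=\min\{H,\,h-h(R')\}$. So Lemma 3(a) gives
$$H-H(R\cup X)\le\rho(X),\quad X\subseteq I. \tag{9}$$

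*Case 1: step $j$ is an arc step.* Let $\lambda,\sigma$ be the label used, and put $\gamma_i=\min\{1,\sigma_i+\rho_i/H\}$. By (8), $\gamma\cdot z<5/8+1/16<1$.

Let $X$ be a repair. If $\sigma(X)\ge1$, then $\gamma(X)\ge1$. Otherwise (7) gives
$$h(R\cup X)\le-\frac{\beta}{10\nu^2}\le-\theta.$$
Then $H(R\cup X)=0$, so $\rho(X)\ge H$ by (9), and again $\gamma(X)\ge1$. Thus $\gamma$ cuts off $z$.

*Case 2: step $j$ is a node step and $h\ge\theta$.* Every repair $X$ has $H(R\cup X)\le\theta$, so $\rho(X)\ge h$ by (9). Put $\gamma_i=\min\{1,\rho_i/h\}$. Since $H\le2h$, inequality (8) gives $\gamma\cdot z<1/8$. Thus $\gamma$ cuts off $z$.

*Case 3: step $j$ is a node step and $0<h<\theta$.* Let $S$ be the set of Lemma 3(b). We compute it by maximizing $b_R$, for each node $v$, over the members of $\mathcal F$ that avoid $v$. The set $S$ is closed and contains $C$. Put
$$\Theta=\nu\theta=\frac{\beta}{5\nu^2},\qquad \tau_i=\min\{1,\,a_i(S)/\Theta\}.$$
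Lemma 3(b) gives $\rho_i\ge\min\{\theta,a_i(S)\}\ge\theta\tau_i$ for $i\notin R$. Using that lemma, (8) and $H<2\theta$, we obtain
$$b_R(S)>-\Theta,\qquad \sum_{i\notin R}z_i\tau_i<\frac18. \tag{10}$$

Suppose first that $\sum_{i\in R-R_0}a_i(S)\ge2\Theta$. Choose a minimal $J\subseteq R-R_0$ with $\sum_{i\in J}a_i(S)\ge2\Theta$. Minimality gives $\tau(J)<3$, and (10) gives $b_{R-J}(S)>\Theta$. Let $\gamma$ be zero on $R-J$ and equal to $\tau$ elsewhere. In any repair $X$, the options outside $R-J$ must contribute more than $\Theta$ to $S$, so $\gamma(X)\ge1$. Since $z_i<1/4$ on $J$, we have $\gamma\cdot z<1/8+3/4<1$. Thus $\gamma$ cuts off $z$.

Now suppose that $\sum_{i\in R-R_0}a_i(S)<2\Theta$. Let $\sigma$ be zero on $R_0$ and equal to $\tau$ elsewhere. Then
$$\sigma\cdot z<\frac18+\frac24=\frac58 .$$
If some closed set $T\subseteq S$ has $b_{R_0}(T)\ge\Theta$, then every repair $X$ satisfies
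$$\sum_{i\in X-R_0}a_i(S)\ge\sum_{i\in X-R_0}a_i(T)\ge\Theta,$$
and $\sigma$ cuts off $z$.

It remains to treat the case where no such $T$ exists. Apply Theorem 2 to the subgraph induced by $S$, with weights $b_{R_0}$. Its closed sets are the closed sets of $G$ contained in $S$. We get a flow $\varphi\ge0$ on the arcs inside $S$ such that
$$b_{R_0}(W)+\varphi(\delta^-(W))-\varphi(\delta^+(W))<\Theta,\quad W\subseteq S. \tag{11}$$
We have $b_{R_0}(C)\ge\beta/\nu=5\nu\Theta$. By (11), more than $(5\nu-1)\Theta$ units leave $C$. Hence some arc $(s,t)\in E$, with $s\in C$ and $t\in S-C$, carries at least $4\Theta$ units. This arc was not in $K$ at step $j$, since its ends would then lie in the same strong component. As step $j$ was a node step, the arc has no label of value $\beta/2$ or more.

We show that $\beta,\sigma$ is a label of $(s,t)$. Let $X$ be a repair with $\sigma(X)<1$, and put $X'=X\cup R_0$. Then $\sum_{i\in X-R_0}a_i(S)<\Theta$, so (10) gives
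$$b_{X'}(S)>b_{R_0}(S)-\Theta\ge b_R(S)-\Theta>-2\Theta.$$
Let $T$ be closed, with $t\in T$ and $s\notin T$. No arc leaves $T\cap S$, and $(s,t)$ enters it. By (11),
$$b_{X'}(T\cap S)\le b_{R_0}(T\cap S)<-3\Theta.$$
Finally, $b_{X'}(T\cup S)\le0$, because $X'$ is a repair and $T\cup S$ is closed. Therefore
$$b_{X'}(T)=b_{X'}(T\cap S)+b_{X'}(T\cup S)-b_{X'}(S)<-\Theta,$$
which proves (7). $\square$

Function-2 (Algorithm 2) rounds $z$ using the potential
$$\Psi(R)=\sum_{j\text{ active at }R}H_j(R)/\theta_j .$$

> **Function-2**
>
> **Begin**
>
> Compute $R_0$ and erase all labels;
>
> **1** Run Function-1 and set $R=R_0$;
>
> Do while some index is active:
>
> - If some index is slow, apply Lemma 5. In case (a), return the vector. In case (b), store the new label and go to 1;
> - Else add to $R$ an option $i$ that maximizes $(\Psi(R)-\Psi(R+i))/f_i$;
>
> Return $R$;
>
> **End.**

**Algorithm 2.** Function-2.

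**LEMMA 6** *Function-2 runs in strongly polynomial time. It returns either a vector that cuts off $z$, or a repair of price at most $(20+16\ln(12\nu^4))\,f\cdot z$.*

PROOF Every label is a positive subset sum of the fixed vector $b_{R_0}$. A new label of an arc is more than twice the old one. By Lemma 1, step 1 is executed $O(\nu^2\log\nu)$ times. At most $k$ options are added between two executions. This proves the time bound.

A returned set $R$ is a repair by Lemma 4. Consider the additions made after the last execution of step 1. No index is slow at such an addition, and inactive indices stay inactive. Hence
$$\sum_i z_i\big(\Psi(R)-\Psi(R+i)\big)\ \ge\sum_{j\text{ active}}\frac1{\theta_j}\sum_i z_i\rho_{ji}\ \ge\ \frac{\Psi(R)}{16}.$$
So the chosen option satisfies
$$f_i\le16\,(f\cdot z)\left(1-\frac{\Psi(R+i)}{\Psi(R)}\right).$$
The last option costs at most $16\,f\cdot z$. For the others we use $1-r\le\ln(1/r)$. By Lemma 4, $\Psi(R_0)\le2\nu(5\nu^3+1)\le12\nu^4$, and $\Psi>1$ before the last addition. These options therefore cost at most $16\ln(12\nu^4)\,f\cdot z$ in total. Finally, $f(R_0)\le4\,f\cdot z$. $\square$

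We choose $z$ by a standard multiplicative update (see Arora, Hazan and Kale, 2012). If the options of price zero form a repair, the CP algorithm returns them. Otherwise it tries every budget $B=2rf_i$, with $f_i>0$ and $r\in\{1,\dots,k\}$, and returns the cheapest repair found.

For one budget, put $\omega=B/(2k)$, $f'_i=\max\{f_i,\omega\}$ and $y_i=1$ for all $i$. Then perform at most $11k^2$ rounds. In each round, call Function-2 with the prices $f'$ and the vector
$$z_i=\frac{2B\,y_i}{f'_i\,y(I)}.$$
If it returns a repair, this budget is finished. If it returns a vector $\gamma$, multiply each $y_i$ by $1+\omega\gamma_i/f'_i$.

**THEOREM 3** *The CP algorithm is deterministic, runs in strongly polynomial time, and approximates the node repair problem within a factor $O(\log n)$. The factor does not depend on the numerical data or on the number of options.*

PROOF Let $X^*$ be an optimal repair, and assume that $f(X^*)>0$. Taking multiples of the largest price in $X^*$, we see that some budget satisfies $2f(X^*)\le B\le4f(X^*)$. For this budget, $f'(X^*)\le B$.

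Consider a round that returns a vector $\gamma$. It multiplies $y(I)$ by
$$1+\frac{\omega\,(\gamma\cdot z)}{2B}\le e^{\omega/(2B)}.$$
Since $\ln(1+r)\ge r\ln2$ on $[0,1]$, it increases $\sum_{i\in X^*}f'_i\ln y_i$ by at least $\omega\gamma(X^*)\ln2\ge\omega\ln2$. After $P$ such rounds,
$$P\omega\ln2\le\sum_{i\in X^*}f'_i\ln y_i\le B\ln y(I)\le B\ln k+P\omega/2 .$$
Thus $P\le11k\ln k<11k^2$, and some round returns a repair. Since $f'\cdot z=2B\le8f(X^*)$, Lemma 6 gives the ratio.

There are polynomially many calls to Function-2. Each entry of a returned vector is built from $\nu$ and a constant number of sums of the data, and $z$ affects only which sums are taken. Each $y_i$ is a product of polynomially many factors of polynomial size. Hence all numbers have polynomial size. $\square$

## 4. Applications of the CP algorithm

We first return to the system (1), (2). Each equation and each bound counts as one constraint.

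**THEOREM 4** *An IIS cover of (1), (2) whose size is within a factor $O(\log n)$ of the minimum can be found in strongly polynomial time. Unless P = NP, no polynomial-time algorithm has ratio $o(\log n)$.*

PROOF For each node $v$, create an option of price one that permits an excess in $[-M,M]$ at $v$. Here $M=\sum_v|d_v|+\sum_e(|l_e|+|u_e|)$. Buying this option is the same as removing equation (1) at $v$, so every repair is an IIS cover.

Conversely, take an IIS cover of size $r$ and a flow that satisfies the other constraints. Move the flow on each arc to the nearest point of $[l_e,u_e]$. An excess can now occur only at a node whose equation was removed, or at an end of an arc with a removed bound. This gives a repair of price at most $2r$, and Theorem 3 proves the first claim.

For the second claim, take a set cover instance with optimum $r^*$. Create a node of supply one for each element and a node of supply zero for each set. Join each element to the sets containing it by arcs with bounds $[0,1]$. Add an isolated node whose supply makes the total zero.

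Removing the equations of this node and of an optimal set cover gives an IIS cover of size $r^*+1$. Conversely, an IIS cover of size $r$ yields a repair with at most $2r$ nodes. Every element belongs to this repair or sends flow to a set in it. So we get a set cover of size at most $2r$. The claim follows from the $\Omega(\log n)$ hardness of set cover (Raz and Safra, 1997). $\square$

The cover we return consists of balance equations. Suppose that only arc bounds may be changed, that $d(N)=0$, and that the underlying undirected graph has diameter $\Delta$. Route the remaining excesses to one node along shortest undirected paths. Each path spoils at most $\Delta$ bounds. This approximates the smallest number of bounds to change within $O(\Delta\log n)$. For complete bipartite transportation networks, the ratio is $O(\log n)$.

Next we include the cost of the flow.

**THEOREM 5** *Let $l\ge0$, and let $c\ge0$ be arc costs. The minimum of $f(X)+c\cdot x$ subject to (2) and (3) can be approximated within a factor $O(\log n)$ in polynomial time.*

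PROOF Let $X^*,x^*$ be optimal, with value $Q^*$. By trying zero and polynomially many powers of two, we may assume that we know $Q$ with $Q^*\le Q\le2Q^*$. Whenever $c_e>0$, replace $u_e$ by $\min\{u_e,Q/c_e\}$. The flow $x^*$ remains feasible, and every flow within the new bounds costs at most $mQ$. Theorem 3 gives a repair $R$ of price $O(\log n)\,Q$. We add all options of price zero to it. If $Q=0$, we are done.

Let $F^+(X)$ be the least cost of a flow within the new bounds with $\mathrm{ex}_x\le p_X$. Define $F^-(X)$ in the same way for $\mathrm{ex}_x\ge-q_X$. By linear programming duality,
$$F^+(X)=\max_{\pi\ge0}\ \Big\{\sum_{v\in N}\pi_v\big(d_v-p_X(v)\big)+\sum_{e=(v,w)\in A}\ \min_{l_e\le\xi\le u_e}(c_e-\pi_v+\pi_w)\,\xi\Big\}.$$
Each arc term is a concave function of $\pi_w-\pi_v$, so the maximand is supermodular in $\pi$. Its distance from the maximum therefore satisfies (6), with the componentwise minimum in place of intersection. The proof of Lemma 3(a) now applies to $F^+$, with $\pi\cdot p_i$ in place of $a_i(T)$. It applies to $F^-$ by symmetry.

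Put $F=F^++F^-$. Then $F(R)\le2mQ$, $F(R\cup X^*)\le2Q$, and
$$\sum_{i\in X^*}\big(F(R)-F(R+i)\big)\ge F(R)-2Q .$$
While $F(R)>3Q$, add the option of price at most $Q$ that decreases $F$ most per unit price. Since $f(X^*)\le Q$, adding option $i$ multiplies $F(R)-2Q$ by at most $1-f_i/Q$. The added options thus cost $O(\log n)\,Q$.

At the end, let $x^+$ and $x^-$ attain $F^+(R)$ and $F^-(R)$. Consider the bounds $\min\{x^+,x^-\}$ and $\max\{x^+,x^-\}$. For these bounds, $x^+$ proves (4) and $x^-$ proves (5). By Theorem 1, some flow within them satisfies (3). Its cost is at most $c\cdot x^++c\cdot x^-\le3Q$. $\square$

Three well known problems are special cases. Each contains set cover, so the ratio $O(\log n)$ is optimal for them up to a constant factor, unless P = NP.

- *Non-metric facility location with hard capacities and splittable demands.* Clients have negative supplies, and arcs lead from facilities to clients. Opening facility $i$ is an option whose vector $q_i$ equals its capacity at that node. Theorem 5 applies.
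- *Directed source location with flow requirements.* Each node must be able to receive its own demand from the chosen sources. Take one copy of the network for each node, and let the option of a source act in all copies. Theorem 3 applies.
- *Covering integer programs with multiplicity bounds.* Take one node for each row and no arcs. Replace a variable by bundles of $1,2,4,\dots$ copies and one remainder. This recovers the ratio of Kolliopoulos and Young (2005). Theorem 3 keeps that ratio when the coverage may also be shipped through a capacitated network.

## 5. Comparison of the CP algorithm and earlier methods

**Repair by a small maximum violation.** The example of Ghiyasvand (2014) has the arcs $(1,2)$, $(2,3)$, $(2,4)$, $(4,3)$ and $(3,1)$. Their bounds are $[4,8]$, $[4,8]$, $[7,10]$, $[6,12]$ and $[4,11]$. The MOK algorithm changes three bounds. Raising $u_{12}$ to 11 is enough, as the flow $(11,4,7,7,11)$ shows.

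The gap can be as large as $n$. Take a directed cycle in which one arc has bounds $[2,2]$ and the others have bounds $[0,0]$. The only circulation with the smallest maximum violation is $x\equiv1$, and it violates $n$ bounds. Removing one bound suffices, so the algorithm of Theorem 4 removes $O(\log n)$ constraints.

**The greedy algorithm.** For $j=1,\dots,r$, let the nodes $v_j$ and $v'_j$ each have supply $2^j$. Join both to a node $s_j$. Join every $v_j$ to a node $t$, and every $v'_j$ to a node $t'$. All arcs have bounds $[0,2^r]$. Each of $s_1,\dots,s_r,t,t'$ can be made a sink at price one.

The greedy algorithm buys the sink that absorbs the most remaining supply. When the pairs $1,\dots,j$ remain, $s_j$ absorbs $2^{j+1}$ units, while $t$ and $t'$ each absorb $2^{j+1}-2$. So it buys $r=(n-2)/3$ sinks, although $t$ and $t'$ suffice. The term $\log U$ in its guarantee is therefore a real loss.

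**General submodular cover.** Submodularity alone is not enough to remove this term. Let $\mathcal U$ be any family of option sets that is closed under taking supersets. Put $h(X)=0$ for $X\in\mathcal U$, and $h(X)=2^{-|X|}$ otherwise. This function is nonincreasing and supermodular, and its values have $O(k)$ bits. Hence a ratio for submodular cover that ignores the numbers would apply to every monotone covering problem, including fixed-charge flow. The CP algorithm uses the network in Case 3 of Lemma 5, where a nearly tight set yields a label for one of only polynomially many arcs.
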